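# A SHORT CONVERGENCE PROOF FOR THE VARIABLE TIME-STEP ϑ-SCHEME FOR MONOTONE EVOLUTION EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ϑ-scheme with $\vartheta\in[1/2,1]$ is considered for a first-order evolution equation in a Gelfand triple $V\subseteq H\subseteq V^*$. The operator is hemicontinuous, monotone and coercive, satisfies a growth condition, and is almost everywhere continuous in time. Emmrich proved weak convergence of the scheme on arbitrary time grids whose maximum step size tends to zero. A shorter proof of his theorem is given under the same assumptions. It estimates the error directly, extracts no subsequences, and yields in addition strong convergence in $H$, uniformly in time. Existence of the exact solution follows from the same estimate, so that no solvability theorem for evolution equations has to be quoted.

**Keywords:** Evolution equation, monotone operator, ϑ-scheme, Crank-Nicolson scheme, non-uniform grid, uniform convergence.

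2020 *Mathematics Subject Classification.* 65M12, 47J35, 47H05.

## 1. Introduction

Weak solutions of nonlinear evolution equations often lack the smoothness required by classical error estimates. Convergence of a time discretisation is then usually established by weak compactness and an identification of limits. We show that, for the ϑ-scheme and a monotone operator, a direct estimate of the error is both simpler and more informative.

We consider the problem

$$u'+Au=f\quad\text{in }(0,T),\qquad u(0)=u_0, \tag{1.1}$$

where $(Au)(t)=A(t)u(t)$ and the operators $A(t):V\to V^*$ satisfy Assumption A below. On a time grid

$$\mathbb I:\ 0=t_0<t_1<\dots<t_N=T,\qquad \tau_n:=t_n-t_{n-1},\qquad \tau_{\max}:=\max_n\tau_n,$$

and for fixed $\vartheta\in[1/2,1]$, approximations $u^n\approx u(t_n)$ are computed from $u^0\in V$ by

$$\frac{u^n-u^{n-1}}{\tau_n}+A(t_{n-1+\vartheta})u^{n-1+\vartheta}=\frac1{\tau_n}\int_{t_{n-1}}^{t_n}f(t)\,dt,\qquad n=1,\dots,N. \tag{1.2}$$

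Here $u^{n-1+\vartheta}:=\vartheta u^n+(1-\vartheta)u^{n-1}$ and $t_{n-1+\vartheta}:=\vartheta t_n+(1-\vartheta)t_{n-1}$.

The main result of Emmrich [4, Thm. 4.2] is the weak convergence of the piecewise constant and the piecewise linear prolongation of $\{u^n\}$ as $\tau_{\max}\to0$ and $u^0\to u_0$ in $H$. It requires no regularity of $u$, no compact embedding, and no relation between the step sizes. His proof extracts weakly convergent subsequences and shows that the two prolongations have the same limit. It then identifies the initial and final values of this limit by integration by parts, and the nonlinear term by lower semicontinuity and Minty's device [9].

Compactness arguments also underlie the later work on pseudomonotone operators. The ϑ-scheme is treated in [7] for compact embeddings and quasi-uniform grids, with pointwise strong convergence in $H$ under further conditions on the grids and the operator. A fully discrete backward Euler method is treated in [2]. Uniform-in-time convergence without regularity is obtained, again by compactness, in [3] for degenerate parabolic equations. A direct comparison with the exact solution is carried out in [6, Sect. 7] for the backward Euler method under a condition of strong monotonicity type. For linear problems, error estimates for the ϑ-scheme under minimal regularity are derived in [1] from an inf-sup condition.

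In this paper, we reprove [4, Thm. 4.2] in its full generality and show moreover that both prolongations converge strongly in $H$, uniformly on $[0,T]$. The shifted and perturbed problems also discussed in [4] are not considered.

The obstacle to a direct estimate is that $u(t_n)$ need not belong to $V$, and that the a priori estimates control $u^{n-1+\vartheta}$, but not $u^n$, in $V$. We therefore apply the discrete energy inequality to $u^n-w(t_n)$, where $w$ is a smooth approximation of $u$, but apply monotonicity with $u$ itself. The mismatch is small because the discrete solutions are bounded. All the steps of the proof in [4] listed above then become unnecessary for convergence. Neither a Gronwall lemma nor the convergence of the averaged right-hand sides is needed.

The ingredients are classical. The algebraic identity in Lemma 3.2 and the bounds in Lemma 3.3 already appear in [4]. Approximation of the exact solution by smooth functions is the standard way to prove uniform convergence of time-continuous Galerkin approximations, see [5, Kap. VI] and [11, Ch. 30]. The inequality in Lemma 4.1 is a discrete relative of the weak formulation of parabolic variational inequalities in [8, Ch. 2]. Our contribution is to combine them into a direct proof for (1.2).

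Section 2 fixes the setting, Section 3 contains the energy inequality and the a priori estimates, and Section 4 proves convergence. In Section 5, we deduce the existence of the exact solution from Lemma 4.1. A reader who accepts this classical fact may omit that section.

## 2. Notation and time continuous problem

Let $(V,\|\cdot\|)$ be a real, separable, reflexive Banach space, continuously and densely embedded in the Hilbert space $(H,(\cdot,\cdot),|\cdot|)$. We write $\|\cdot\|_*$ for the norm of $V^*$ and $\langle\cdot,\cdot\rangle$ for the pairing of $V^*$ with $V$. For $p\in(1,\infty)$ and $p^*:=p/(p-1)$, we use the reflexive spaces

$$\mathcal X:=L^p(0,T;V)\cap L^2(0,T;H),\qquad \mathcal X^*=L^{p^*}(0,T;V^*)+L^2(0,T;H).$$

The norm of $\mathcal X$ is the sum of the two norms, and $\mathcal X^*$ carries the dual norm. Thus $|\int_0^t\langle g,z\rangle\,ds|\le\|g\|_{\mathcal X^*}\|z\|_{\mathcal X}$ for all $t\le T$. Let

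$$\mathcal W:=\{y\in\mathcal X: y'\in\mathcal X^*\},\qquad \|y\|_{\mathcal W}:=\|y\|_{\mathcal X}+\|y'\|_{\mathcal X^*}.$$

The space $\mathcal C^1([0,T];V)$ is dense in $\mathcal W$ (reflect at $0$ and $T$, and mollify), and $\mathcal W$ is continuously embedded in $\mathcal C([0,T];H)$; see [5, Kap. IV]. We also use two stationary results. A monotone hemicontinuous operator $V\to V^*$ is demicontinuous [11, Prop. 26.4]. If it is also coercive, then it is surjective (Browder-Minty theorem, [11, Thm. 26.A]).

The following is the hypothesis of [4, Thm. 4.2], that is, Assumption A of [4] with $\kappa=0$.

**Assumption A.** *The operators $A(t):V\to V^*$, $t\in[0,T]$, are monotone and hemicontinuous. For each $v\in V$, the map $t\mapsto A(t)v\in V^*$ is continuous at almost every $t$. There are $\mu>0$, $\lambda\ge0$ and, for each $R>0$, a number $\alpha(R)$ such that for all $t\in[0,T]$ and $v\in V$*

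$$\langle A(t)v,v\rangle\ge\mu\|v\|^p-\lambda,\qquad\quad \|A(t)v\|_*\le\alpha(R)\,(1+\|v\|^{p-1})\ \text{ if }|v|\le R.$$

As in the proof in [4], we take the exceptional set of times to be independent of $v$. Remark 4.3 shows that this convention can be dropped.

For $y\in L^p(0,T;V)\cap L^\infty(0,T;H)$, the function $Ay$ is measurable by demicontinuity and Pettis' theorem, and it lies in $L^{p^*}(0,T;V^*)\subseteq\mathcal X^*$ by the growth condition. Given $u_0\in H$ and $f\in\mathcal X^*$, a *solution* to (1.1) is a function $u\in\mathcal W$ with $u(0)=u_0$ and $u'+Au=f$ in $\mathcal X^*$. It is well known that there is exactly one (see e.g. [10, Thm. 8.28]). We prove this independently in Section 5.

## 3. Time discrete problem and a priori estimates

From now on, Assumption A holds, $\vartheta\in[1/2,1]$, $u_0\in H$ and $f\in\mathcal X^*$. We fix a sequence of grids $\mathbb I_k$ and starting values such that

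$$\tau_{\max}(\mathbb I_k)\to0,\qquad u^0(\mathbb I_k)\in V,\qquad u^0(\mathbb I_k)\to u_0\ \text{ in }H. \tag{3.1}$$

The dependence of $N$, $t_n$ and $u^n$ on $k$ is suppressed. Constants $c$ never depend on $k$ or $n$.

**Lemma 3.1.** *The scheme (1.2) has exactly one solution $\{u^n\}_{n=1}^N\subset V$.*

*Proof.* Step $n$ is an equation for $u^{n-1+\vartheta}$ with the operator $(\vartheta\tau_n)^{-1}I+A(t_{n-1+\vartheta})$. This operator is hemicontinuous, coercive and strictly monotone, hence bijective from $V$ onto $V^*$. ∎

Let $v_k$ be the piecewise linear interpolant of the points $(t_n,u^n)$. Put $\pi_k(t):=t_{n-1+\vartheta}$ for $t\in(t_{n-1},t_n]$, extended continuously to $t=0$, and define

$$u_k(t):=v_k(\pi_k(t)),\qquad A_k(t):=A(\pi_k(t)).$$

Then $u_k$ is the piecewise constant prolongation with values $u^{n-1+\vartheta}$, and (1.2) becomes

$$u^n-u^{n-1}=\int_{t_{n-1}}^{t_n}(f-A_ku_k)\,dt. \tag{3.2}$$

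Since $\pi_k(t)\to t$, Assumption A and dominated convergence give

$$A_ky\to Ay\ \text{ in }L^{p^*}(0,T;V^*)\qquad\text{for every }y\in L^p(0,T;V)\cap L^\infty(0,T;H). \tag{3.3}$$

**Lemma 3.2.** *Let $w\in\mathcal C^1([0,T];V)$, and let $w_k:=\vartheta w(t_n)+(1-\vartheta)w(t_{n-1})$ on $(t_{n-1},t_n]$. Then, for $n=0,\dots,N$,*

$$\tfrac12|u^n-w(t_n)|^2\le\tfrac12|u^0-w(0)|^2+\int_0^{t_n}\langle f-w'-A_ku_k,\,u_k-w_k\rangle\,dt. \tag{3.4}$$

*Proof.* Put $e^j:=u^j-w(t_j)$. On $(t_{j-1},t_j]$, the function $u_k-w_k$ has the constant value $\vartheta e^j+(1-\vartheta)e^{j-1}$. By (3.2), the integral over this interval therefore equals

$$\big(e^j-e^{j-1},\,\vartheta e^j+(1-\vartheta)e^{j-1}\big)=\tfrac12|e^j|^2-\tfrac12|e^{j-1}|^2+\big(\vartheta-\tfrac12\big)|e^j-e^{j-1}|^2.$$

Drop the last term, which is nonnegative, and sum over $j=1,\dots,n$. ∎

**Lemma 3.3.** *The quantities $\max_{0\le n\le N}|u^n|$, $\|u_k\|_{\mathcal X}$, $\|A_ku_k\|_{\mathcal X^*}$ and $\|v_k'\|_{\mathcal X^*}$ are bounded independently of $k$.*

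*Proof.* Let $m:=\max_n|u^n|$ and $\ell:=\|u_k\|_{L^p(0,T;V)}$, so that $\|u_k\|_{\mathcal X}\le\ell+\sqrt T\,m$. Coercivity and (3.4) with $w=0$ yield

$$\tfrac12|u^n|^2+\mu\int_0^{t_n}\|u_k\|^p\,dt\le\tfrac12|u^0|^2+\lambda T+\|f\|_{\mathcal X^*}\big(\ell+\sqrt T\,m\big)$$

for every $n$. Hence $m^2+\ell^p\le c\,(1+m+\ell)$, which bounds $m$ and $\ell$ because $p>1$. The growth condition now bounds $A_ku_k$. By (3.2), $v_k'$ is obtained by averaging $f-A_ku_k$ over each subinterval. By Hölder's inequality, averaging increases neither the norm of $L^{p^*}(0,T;V^*)$ nor that of $L^2(0,T;H)$. So $v_k'$ is bounded in $\mathcal X^*$. ∎

## 4. Convergence

We first pass from smooth comparison functions to arbitrary elements of $\mathcal W$.

**Lemma 4.1.** *Let $y\in\mathcal W$ and $\varepsilon>0$. For all sufficiently large $k$ and all $n=0,\dots,N$,*

$$\tfrac12|u^n-y(t_n)|^2\le\tfrac12|u_0-y(0)|^2+\int_0^{t_n}\langle f-y'-Ay,\,u_k-y\rangle\,dt+\varepsilon. \tag{4.1}$$

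*Proof.* Let $\delta\in(0,1)$ and choose $w\in\mathcal C^1([0,T];V)$ with $\|w-y\|_{\mathcal W}\le\delta$. Below, $c$ may depend on $y$, but not on $\delta$ or $w$. Since $w_k\to w$ uniformly in $V$, and by (3.1) and (3.3), we have for large $k$

$$\|w_k-y\|_{\mathcal X}\le2\delta,\qquad |u^0-u_0|\le\delta,\qquad \|A_ky-Ay\|_{\mathcal X^*}\le\delta.$$

As $\max_t|w(t)-y(t)|\le c\delta$ and the $|u^n|$ are bounded, the two squares in (3.4) differ from those in (4.1) by at most $c\delta$. The integrand in (3.4) equals

$$\begin{aligned}&\langle f-y'-Ay,\,u_k-y\rangle-\langle A_ku_k-Ay,\,u_k-y\rangle\\ &\qquad+\langle y'-w',\,u_k-w_k\rangle+\langle f-y'-A_ku_k,\,y-w_k\rangle .\end{aligned}$$

In each of the last two terms, one factor has norm at most $2\delta$ and the other is bounded by Lemma 3.3. Their integrals are thus at most $c\delta$. For the second term, monotonicity gives $\langle A_ku_k-Ay,u_k-y\rangle\ge\langle A_ky-Ay,u_k-y\rangle$, so that

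$$\int_0^{t_n}\langle A_ku_k-Ay,\,u_k-y\rangle\,dt\ge-c\delta. \tag{4.2}$$

Hence (3.4) implies (4.1) with $c\delta$ in place of $\varepsilon$, and $\delta$ was arbitrary. ∎

The main result is now immediate. It contains [4, Thm. 4.2].

**Theorem 4.2.** *Let Assumption A and (3.1) hold, let $\vartheta\in[1/2,1]$, $u_0\in H$, $f\in\mathcal X^*$, and let $u\in\mathcal W$ solve (1.1). Then, as $k\to\infty$,*

$$\sup_{t\in[0,T]}\big(|u_k(t)-u(t)|+|v_k(t)-u(t)|\big)\to0. \tag{4.3}$$

*In particular, $u_k$ and $v_k$ converge weakly\* in $L^\infty(0,T;H)$ to $u$. Moreover, $u_k\rightharpoonup u$ in $L^p(0,T;V)$ and $v_k'\rightharpoonup u'$ in $\mathcal X^*$.*

*Proof.* For $y=u$, the right-hand side of (4.1) is just $\varepsilon$. Thus $\max_n|u^n-u(t_n)|\to0$. On $(t_{n-1},t_n]$, both $u_k$ and $v_k$ are convex combinations of $u^{n-1}$ and $u^n$. Since $u:[0,T]\to H$ is uniformly continuous, (4.3) follows.

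For $\phi\in\mathcal C_c^\infty(0,T;V)$, we infer from (4.3) that

$$\int_0^T(u_k-u,\phi)\,dt\to0,\qquad \int_0^T\langle v_k'-u',\phi\rangle\,dt=-\int_0^T(v_k-u,\phi')\,dt\to0.$$

Such $\phi$ are dense in $L^{p^*}(0,T;V^*)$ and in $\mathcal X$. Together with the bounds of Lemma 3.3, this proves the two remaining assertions. ∎

**Remark 4.3.** If the exceptional set in Assumption A is allowed to depend on $v$, then (3.3) still holds for step functions. This suffices for (4.2), the only place where (3.3) was used.

Indeed, let $\sigma_j$ be the piecewise averages of $y$ over the dyadic partitions of $[0,T]$. They are bounded in $L^\infty(0,T;H)$ and converge to $y$ in $\mathcal X$ and almost everywhere in $V$. Demicontinuity and the growth condition give $A\sigma_j\rightharpoonup Ay$ in $L^{p^*}(0,T;V^*)$. For each $\sigma=\sigma_j$ with $\|\sigma-y\|_{\mathcal X}\le\delta$, monotonicity yields

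$$\langle A_ku_k-A\sigma,\,u_k-y\rangle\ge\langle A_k\sigma-A\sigma,\,u_k-\sigma\rangle+\langle A_ku_k-A\sigma,\,\sigma-y\rangle.$$

So (4.2) holds for large $k$ with $A\sigma_j$ in place of $Ay$ and with $c$ independent of $j$. By Mazur's lemma, some finite convex combination of these $A\sigma_j$ lies within $\delta$ of $Ay$ in $\mathcal X^*$. The same combination of the inequalities gives (4.2).

## 5. Existence of the exact solution

Lemma 4.1 does not presuppose that (1.1) is solvable. We finally show that it implies solvability. This is the only part of the paper that uses a subsequence and Minty's variation [9].

**Theorem 5.1.** *Under Assumption A, problem (1.1) has exactly one solution $u\in\mathcal W$ for every $u_0\in H$ and $f\in\mathcal X^*$.*

*Proof.* Take any discretisation satisfying (3.1). By Theorem 4.2, every solution is the limit of $\{v_k\}$, so there is at most one.

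By Lemma 3.3, $u_k\rightharpoonup z$ in $\mathcal X$ and $v_k'\rightharpoonup g$ in $\mathcal X^*$ along a subsequence. Since $\pi_k(t)\to t$, we have for all $t\in[0,T]$ and $v\in V$

$$(u_k(t),v)=(u^0,v)+\int_0^{\pi_k(t)}\langle v_k',v\rangle\,ds\ \to\ (u_0,v)+\int_0^t\langle g,v\rangle\,ds.$$

The left-hand side is bounded uniformly in $t$ and $k$, so its pointwise limit agrees with its weak limit $(z,v)$. Thus $z(t)=u_0+\int_0^tg\,ds$, which shows $z\in\mathcal W$ and $z(0)=u_0$.

Apply (4.1) with $n=N$ and $y=z-h\phi$, where $\phi\in\mathcal C_c^\infty(0,T;V)$ and $h>0$. Letting $k\to\infty$, then $\varepsilon\to0$, and dividing by $h$, we obtain

$$0\le\int_0^T\langle f-z'+h\phi'-A(z-h\phi),\,\phi\rangle\,dt.$$

As $h\to0$, hemicontinuity and dominated convergence give $\int_0^T\langle f-z'-Az,\phi\rangle\,dt\ge0$. The same holds for $-\phi$, whence $z'+Az=f$. ∎
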